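# Stability of the regularization proximal point algorithm with inexact constraint sets and the modulus of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the constraint sets must be known for the regularization proximal point algorithm to find a common fixed point of $N$ nonexpansive mappings. The space $E$ is strictly convex and uniformly smooth, the sets are sunny nonexpansive retracts known up to a Hausdorff error $\delta_n$, and the parameters satisfy $\sum t_n=\infty$ and $r_n\to\infty$. We prove a convergence condition in which $\delta_n$ enters only through the modulus of smoothness $\rho_E(\delta_n)$. For feasibility problems in a Hilbert space, $\sum r_n\delta_n^{2}<\infty$ suffices, in place of the known $\sum r_n\delta_n^{1/2}<\infty$. For $N\ge2$, our condition is necessary and sufficient for convergence on all data if $E$ is 2-uniformly smooth or an $L_p$ space. For feasibility problems we also find the exact worst limiting error in Hilbert spaces of dimension at least three. Under uniform convexity and linear regularity, we find the best possible order of accuracy.

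**Keywords:** proximal point algorithm, sunny nonexpansive retraction, Hausdorff distance, modulus of smoothness

## 1 Introduction

Throughout, $E$ is a real Banach space of dimension at least two, and $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$. Convergence is always in norm.

The fixed points of a nonexpansive mapping $T$ are the zeros of the accretive operator $A=I-T$. Rockafellar's proximal point algorithm [1] finds zeros of monotone operators, but it need not converge strongly [2]. Following Lehdili and Moudafi [3], Xu [4] obtained strong convergence from the regularized scheme
$$r_nAx_{n+1}+x_{n+1}\ni t_nu+(1-t_n)x_n. \tag{1.1}$$

Kim and Tuyen [5] applied (1.1) to $A=\sum_{i=1}^N(I-T_iQ_{C_i})$, where $Q_{C_i}$ is the sunny nonexpansive retraction onto the domain $C_i$ of $T_i$. They allowed the sets to be known only up to a Hausdorff error $\delta_n$. Their space is uniformly convex and uniformly smooth, with a weakly sequentially continuous duality mapping. They proved convergence when $t_n\to0$, $\sum t_n=\infty$, $r_n\to\infty$ and
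$$\sum_n r_n\,\xi\Big(a\sqrt{\rho_E(\delta_n)/\delta_n}\Big)<\infty\qquad\text{for all }a>0. \tag{1.2}$$
Here $\xi$ measures the error in the mappings. For the feasibility problem $T_i=I$, one takes $\xi(\delta)=\delta$.

The square root in (1.2) comes from an estimate of $\|Q_Cx-Q_{C'}x\|$. Estimates of this type also underlie the stability results of Alber, Reich and Yao [6], Alber [7], and Powell and Wiesnet [8]. General perturbation theorems such as those of [9] likewise use the distance between the exact and perturbed operators. In a Hilbert space that distance is of order $\delta^{1/2}$ in the worst case (see [10] and Theorem 3.11), so no better estimate of it can improve (1.2). Work on perturbed alternating projections [11] concerns the regularity of the sets rather than the admissible size of the errors.

In this article, we determine how large the errors can be. The key fact is that a retraction onto a slightly wrong set can increase the distance from a solution only by an amount of order $\rho_E(\delta)$, although it may misplace points by much more. For a strictly convex, uniformly smooth space we prove the following.

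* Errors in the mappings count to first order, while errors in the sets count as $\rho_E(\delta_n)$ (Theorem 3.4). For feasibility problems in $L_p$, with $q=\min\{p,2\}$, the term $\delta_n^{(q-1)/2}$ in (1.2) becomes $\delta_n^{q}$.
* For $N\ge2$, our condition is necessary when $\rho_E$ is attained, up to a constant, at one fixed unit vector (Theorem 3.7). For slowly varying parameters and nonincreasing $\delta_n$, it is necessary for uniform stability without that assumption (Theorem 3.9).
* For feasibility problems with $N\ge2$ in a Hilbert space of dimension at least three, a scalar recursion gives the worst limiting error exactly (Theorem 3.10).
* For linearly regular feasibility problems in a uniformly convex space, a parameter choice excluded by (1.2) gives an error of order $\delta/\rho_E^{-1}(\delta)$. No method does better in the worst case (Theorem 3.11).

The closest model for these results is the classical rule $\delta^2/\alpha\to0$ for Tikhonov regularization in Hilbert spaces [12]. For accretive equations, where there is no functional to minimize, the usual rule is $\delta/\alpha\to0$ [13]. We do not assume weak continuity of the duality mapping. Its removal by Reich's theorem is standard (see, e.g., [14]), and we claim no novelty for that step.

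## 2 Preliminaries

**Definition 2.1.** For a unit vector $v$ and $\tau\ge0$, put
$$\rho_E(v,\tau)=\sup_{\|y\|=1}\frac{\|v+\tau y\|+\|v-\tau y\|}{2}-1,\qquad \rho_E(\tau)=\sup_{\|v\|=1}\rho_E(v,\tau).$$
The space is *uniformly smooth* if $\rho_E(\tau)/\tau\to0$ as $\tau\to0$, and *2-uniformly smooth* if $\rho_E(\tau)=O(\tau^2)$. It is *uniformly convex* if
$$\delta_E(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\}$$
is positive for all $\varepsilon\in(0,2]$.

The functions $\rho_E(v,\cdot)$ and $\rho_E$ are convex and nondecreasing, and they vanish at $0$. In particular, $a\mapsto a\rho_E(\delta/a)$ is nonincreasing. By [15, Section 1.e] and [16], there is an absolute constant $L\ge1$ such that
$$\sqrt{1+\tau^2}-1\le\rho_E(\tau)\le\tau,\qquad \rho_E(K\tau)\le LK^2\rho_E(\tau)\quad(K\ge1). \tag{2.1}$$

From now on, **$E$ is strictly convex and uniformly smooth**. Then $E$ is reflexive, so closed convex sets have nearest points. The normalized duality mapping $J$ is single-valued and uniformly continuous on bounded sets. For $w\ne0$ write $\varphi_w=Jw/\|w\|$. Since $\|w-e\|\ge\|w\|-\langle e,\varphi_w\rangle$, the definition of $\rho_E$ gives
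$$\|w+e\|\le\|w\|+\langle e,\varphi_w\rangle+2\|w\|\,\rho_E(\|e\|/\|w\|). \tag{2.2}$$

**Definition 2.2.** A retraction $Q$ of $E$ onto a closed convex set $C$ is *sunny* if $Q(Qy+t(y-Qy))=Qy$ for all $y\in E$ and $t\ge0$. If a sunny nonexpansive retraction onto $C$ exists, it is unique and is denoted by $Q_C$. We then call $C$ a *sunny nonexpansive retract*. The Hausdorff distance is denoted by $\mathcal H$.

**Proposition 2.3** [17]. *A retraction $Q$ of $E$ onto $C$ is sunny and nonexpansive if and only if*
$$\langle y-Qy,J(x-Qy)\rangle\le0\qquad(y\in E,\ x\in C). \tag{2.3}$$

Every segment is a sunny nonexpansive retract. Indeed, let $D=\{c+\lambda w:\lambda\in\Lambda\}$, where $w\neq0$ and $\Lambda$ is a closed interval. Let $\pi_\Lambda$ be the nearest point map of $\mathbb R$ onto $\Lambda$. Then (2.3) shows that
$$Q_Dy=c+\pi_\Lambda\big(\langle y-c,\varphi_w\rangle/\|w\|\big)\,w. \tag{2.4}$$

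**Lemma 2.4** [18]. *Let $U:E\to E$ be nonexpansive with a fixed point. Then $\mathrm{Fix}(U)$ is a sunny nonexpansive retract. For $u\in E$, the solution of $x_t=tu+(1-t)Ux_t$ tends to $Q_{\mathrm{Fix}(U)}u$ as $t\downarrow0$.*

The next two lemmas are known in substance; see [6, 7] for the first and [19, 20] for the second.

**Lemma 2.5.** *If $C$ and $C^n$ are sunny nonexpansive retracts and $\mathcal H(C^n,C)\to0$, then $Q_{C^n}\to Q_C$ uniformly on bounded sets.*

*Proof.* For $y$ in a bounded set, the points $a=Q_Cy$ and $b=Q_{C^n}y$ stay bounded. Choose $a'\in C^n$ and $b'\in C$ within $\mathcal H(C^n,C)$ of $a$ and $b$, respectively. By (2.3),
$$\|a-b\|^2\le\langle y-a,J(b-a)-J(b'-a)\rangle+\langle y-b,J(a-b)-J(a'-b)\rangle.$$
The right side tends to zero uniformly. □

**Lemma 2.6.** *Let $C_i$ be sunny nonexpansive retracts and let $T_i:E\to E$ be nonexpansive, $i=1,\dots,N$. Suppose $S=\bigcap_i(C_i\cap\mathrm{Fix}(T_i))\ne\emptyset$. Put $U_i=Q_{C_i}T_iQ_{C_i}$ and $U=N^{-1}\sum_iU_i$. Then $\mathrm{Fix}(U)=S$.*

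*Proof.* Clearly $S\subset\mathrm{Fix}(U)$. Let $Ux=x$ and $p\in S$. The vectors $U_ix-p$ have norm at most $\|x-p\|$ and mean $x-p$, so strict convexity gives $U_ix=x$. Thus $x\in C_i$ and $x=Q_{C_i}T_ix$. By (2.3), $\langle T_ix-x,J(x-p)\rangle\ge0$. Hence the midpoint of $x-p$ and $T_ix-p$ has norm at least $\|x-p\|\ge\|T_ix-p\|$. Strict convexity gives $T_ix=x$. □

## 3 Main results

We begin with two geometric lemmas. The first gives the upper bounds and the second gives the counterexamples.

**Lemma 3.1.** *Let $C$ be a sunny nonexpansive retract, let $\operatorname{dist}(s,C)\le\delta$, and let $a>0$. If $\|y-s\|\le a$, then*
$$\|Q_Cy-s\|\le a+a\,\rho_E(2\delta/a). \tag{3.1}$$

*Proof.* Choose $q\in C$ with $\|q-s\|\le\delta$, and put $w=Q_Cy-q$ and $e=q-s$.

Suppose $\|w\|<a/2$. Then $\|Q_Cy-s\|\le a/2+\delta$. This implies (3.1), because $a\rho_E(2\delta/a)\ge\max\{0,2\delta-a\}\ge\delta-a/2$.

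Suppose $\|w\|\ge a/2$. By (2.3), $\langle y-Q_Cy,\varphi_w\rangle\ge0$. Therefore, by (2.2),
$$a\ge\langle y-s,\varphi_w\rangle\ge\|w\|+\langle e,\varphi_w\rangle\ge\|w+e\|-2\|w\|\rho_E(\delta/\|w\|).$$
Here $w+e=Q_Cy-s$, and $2\|w\|\rho_E(\delta/\|w\|)\le a\rho_E(2\delta/a)$. □

**Lemma 3.2.** *Let $v,y$ be unit vectors and $0<\tau\le1/4$. Put $w_\pm=v\pm\tau y$ and $\varphi_\pm=\varphi_{w_\pm}$. Then $\langle v,\varphi_\pm\rangle\ge1/2$, and there are vectors $e_\pm$ and a number $g$ with*
$$\langle e_\pm,\varphi_\pm\rangle=0,\qquad\|e_\pm\|\le3\tau,\qquad e_++e_-=-gv,\qquad g\ge\|w_+\|+\|w_-\|-2.$$

*Proof.* We have $1\ge\langle v,\varphi_\pm\rangle\ge\|w_\pm\|-\tau\ge1/2$. Put
$$g_\pm=\pm\tau\frac{\langle y,\varphi_\pm\rangle}{\langle v,\varphi_\pm\rangle},\qquad e_\pm=\pm\tau y-g_\pm v,\qquad g=g_++g_-.$$
Then $|g_\pm|\le2\tau$ and $1+g_\pm=\|w_\pm\|/\langle v,\varphi_\pm\rangle\ge\|w_\pm\|$. All the assertions follow. □

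Our problem is to find a point of
$$S=\bigcap_{i=1}^N\big(C_i\cap\mathrm{Fix}(T_i)\big)\ne\emptyset,$$
where the $C_i$ are sunny nonexpansive retracts and the $T_i:E\to E$ are nonexpansive. Fix $u,z_0\in E$. By Lemmas 2.4 and 2.6, the point $s=Q_Su$ is defined. We assume throughout that

(i) $t_n\in(0,1]$ and $\sum t_n=\infty$;

(ii) $r_n>0$ and $r_n\to\infty$.

Let $\delta_n\in[0,1]$ and $\varepsilon_n\ge0$ tend to zero. We call the data *admissible* if the following hold for each $i$.

**(A1)** The sets $C_i^n$ are sunny nonexpansive retracts with $\mathcal H(C_i^n,C_i)\le\delta_n$.

**(A2)** The mappings $T_i^n:E\to E$ are nonexpansive, converge to $T_i$ uniformly on bounded sets, and satisfy $\|T_i^ns-s\|\le\varepsilon_n$.

Thus the mappings need a rate of approximation only at the point $s$. Put $U_i^n=Q_{C_i^n}T_i^nQ_{C_i^n}$, and define $\{z_n\}$ by
$$r_n\sum_{i=1}^N(z_{n+1}-U_i^nz_{n+1})+z_{n+1}=t_nu+(1-t_n)z_n. \tag{3.2}$$
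The contraction principle shows that $z_{n+1}$ exists and is unique. This is scheme (3.12) of [5] for the self-mappings $Q_{C_i^n}T_i^n$ of $C_i^n$. We speak of *feasibility data* when $T_i=T_i^n=I$. In that case $U_i^n=Q_{C_i^n}$.

**Lemma 3.3.** *Let the data be admissible. Let $\theta_n:(0,\infty)\to[0,\infty)$ be nonincreasing functions such that*
$$r_n\sum_i\langle y-U_i^ny,\varphi_{y-s}\rangle\ge-\theta_n(\|y-s\|)\qquad(y\ne s). \tag{3.3}$$
*Suppose $\zeta_0\ge0$, $\zeta_{n+1}>0$ and $\zeta_{n+1}\ge(1-t_n)\zeta_n+\theta_n(\zeta_{n+1})$ for all $n$. Then:*

(a) $\|z_n-s\|\le\zeta_n+\max\{\|u-s\|,\|z_0-s\|\}$;

(b) $\limsup\|z_n-s\|\le\limsup\zeta_n$.

*Proof.* Put $a_n=\|z_n-s\|$. If $a_{n+1}>0$, subtract $s$ from both sides of (3.2) and apply $\varphi_{z_{n+1}-s}$. This gives
$$a_{n+1}\le(1-t_n)a_n+t_n\langle u-s,\varphi_{z_{n+1}-s}\rangle+\theta_n(a_{n+1}). \tag{3.4}$$

(a) Let $M$ be the maximum in the statement. If $a_n\le\zeta_n+M$ but $a_{n+1}>\zeta_{n+1}+M$, then (3.4) gives
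$$a_{n+1}\le(1-t_n)(\zeta_n+M)+t_nM+\theta_n(\zeta_{n+1})\le\zeta_{n+1}+M.$$
This is a contradiction, so (a) follows by induction.

(b) We may assume that $\{\zeta_n\}$ is bounded. Then $\{z_n\}$ is bounded by (a). Lemma 2.5 and (A2) show that $U_i^n\to U_i$ uniformly on bounded sets, with $U_i$ and $U$ as in Lemma 2.6. Dividing (3.2) by $r_n$, we obtain $z_n-Uz_n\to0$.

Let $x_t$ be as in Lemma 2.4. Since $t(u-x_t)=(1-t)(x_t-Ux_t)$ and $I-U$ is accretive,
$$t\langle u-x_t,J(z_n-x_t)\rangle\le(1-t)\langle z_n-Uz_n,J(z_n-x_t)\rangle\longrightarrow0\qquad(n\to\infty).$$
Letting $t\downarrow0$ and using the uniform continuity of $J$, we get
$$\limsup_n\langle u-s,J(z_n-s)\rangle\le0.$$

Given $\eta>0$, choose $m$ so that $\langle u-s,J(z_{n+1}-s)\rangle\le\eta^2$ for $n\ge m$. Put
$$b_n=\zeta_n+\eta+a_m\prod_{k=m}^{n-1}(1-t_k)\qquad(n\ge m).$$
Then $a_m\le b_m$. If $a_n\le b_n$ but $a_{n+1}>b_{n+1}$, then $a_{n+1}>\eta$, and (3.4) gives
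$$a_{n+1}\le(1-t_n)b_n+t_n\eta+\theta_n(\zeta_{n+1})\le b_{n+1}.$$
This is a contradiction, so $a_n\le b_n$ for all $n\ge m$. By (i), $\limsup a_n\le\limsup\zeta_n+\eta$. □

The accumulated error is measured by
$$\gamma_n=r_n\big(\varepsilon_n+\rho_E(\delta_n)\big),\qquad\Gamma_0=0,\qquad\Gamma_{n+1}=(1-t_n)\Gamma_n+\gamma_n. \tag{3.5}$$
Explicitly, $\Gamma_{n+1}=\sum_{k\le n}\gamma_k\prod_{j=k+1}^n(1-t_j)$. It is well known that $\Gamma_n\to0$ if $\sum\gamma_n<\infty$ or $\gamma_n/t_n\to0$ [21].

**Theorem 3.4.** *Let $E$ be strictly convex and uniformly smooth. Suppose that* (i), (ii) *and*

(iii) $\Gamma_n\to0$

*hold. Then, for all admissible data, the sequence (3.2) converges strongly to $Q_Su$.*

*Proof.* Let $a=\|y-s\|>0$. Apply Lemma 3.1, then the inequality $\|T_i^nx-s\|\le\|x-s\|+\varepsilon_n$, and then Lemma 3.1 again. Since $a\mapsto a\rho_E(2\delta_n/a)$ is nonincreasing, we obtain
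$$\|U_i^ny-s\|\le a+\varepsilon_n+2a\rho_E(2\delta_n/a).$$
Also $\langle y-U_i^ny,\varphi_{y-s}\rangle\ge a-\|U_i^ny-s\|$. Hence (3.3) holds with
$$\theta_n(a)=Nr_n\big(\varepsilon_n+2a\rho_E(2\delta_n/a)\big).$$

Fix $\eta\in(0,1]$. By (2.1), $\theta_n(\eta)\le8NL\gamma_n/\eta$. Therefore
$$\zeta_n=\eta+8NL\,\Gamma_n/\eta \tag{3.6}$$
satisfies
$$\zeta_{n+1}-(1-t_n)\zeta_n\ge\theta_n(\eta)\ge\theta_n(\zeta_{n+1}).$$
Lemma 3.3(b) gives $\limsup\|z_n-s\|\le\eta$, and $\eta$ is arbitrary. □

Theorem 3.4 also covers the setting of [5], where the error in the mappings is tied to the error in the sets.

**Corollary 3.5.** *Assume* (i), (ii) *and* (A1). *Let $T_i:C_i\to C_i$ and $T_i^n:C_i^n\to C_i^n$ be nonexpansive, with $S=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Suppose that*
$$\|T_ix-T_i^ny\|\le G(\max\{\|x\|,\|y\|\})\,\xi(\delta)$$
*whenever $x\in C_i$, $y\in C_i^n$ and $\delta\ge\max\{\|x-y\|,\delta_n\}$. Here $G$ and $\xi$ are nonnegative and nondecreasing, and $\xi(0+)=0$. If $\sum r_n\xi(2\delta_n)<\infty$, then (3.2) with $U_i^n=T_i^nQ_{C_i^n}$ converges strongly to $Q_Su$.*

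*Proof.* Apply Theorem 3.4 with all sets equal to $E$ and with the mappings $T_iQ_{C_i}$ and $T_i^nQ_{C_i^n}$. Lemma 2.5 gives uniform convergence on bounded sets. Since $\|Q_{C_i^n}s-s\|\le2\delta_n$, we may take $\varepsilon_n=G(\|s\|+2)\xi(2\delta_n)$. □

By (2.1), condition (1.2) implies the summability condition of this corollary.

Next, we turn to necessity. The construction uses two slightly tilted segments. Their transversal effects cancel, and what remains pushes the iterate along the solution set.

**Lemma 3.6.** *Let $N\ge2$ and let $v$ be a unit vector. There are admissible feasibility data with $C_i=[0,v]$ and $u=z_0=s=0$ for which $z_n=a_nv$, where*
$$a_0=0,\qquad a_{n+1}=\min\{1,\ (1-t_n)a_n+r_n\rho_E(v,\delta_n/4)\}. \tag{3.7}$$

*Proof.* Fix $n$, and put $\tau=\delta_n/4$, $z=a_{n+1}v$ and
$$h=\frac{a_{n+1}-(1-t_n)a_n}{r_n}\in[0,\rho_E(v,\tau)].$$
Since (3.2) has a unique solution, it suffices to find sets with $\sum_i(z-Q_{C_i^n}z)=-hv$. If $h=0$, take $C_i^n=[0,v]$ for all $i$.

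If $h>0$, choose a unit vector $y$ with $\|v+\tau y\|+\|v-\tau y\|-2\ge\rho_E(v,\tau)$. In the notation of Lemma 3.2, $\beta=h/g$ lies in $(0,1]$. Put
$$D_\pm=\{z-\beta e_\pm+\lambda w_\pm:\ -a_{n+1}\le\lambda\le1-a_{n+1}\}.$$
The point with parameter $\lambda$ is within $3\tau+\tau=\delta_n$ of $(a_{n+1}+\lambda)v$. Hence $\mathcal H(D_\pm,[0,v])\le\delta_n$. By (2.4), $Q_{D_\pm}z=z-\beta e_\pm$.

Take $C_1^n=D_+$, $C_2^n=D_-$, and $C_i^n=[0,v]$ for $i>2$. The required sum is then $\beta(e_++e_-)=-hv$. □

**Theorem 3.7.** *Let $E$ be strictly convex and uniformly smooth, let $N\ge2$, and assume* (i) *and* (ii). *Suppose that, for some unit vector $v$ and some $c>0$,*
$$\rho_E(v,\tau)\ge c\,\rho_E(\tau)\qquad(0<\tau\le1). \tag{3.8}$$
*Then (3.2) converges to $Q_Su$ for all admissible data if and only if $\Gamma_n\to0$. Condition (3.8) holds if $E$ is 2-uniformly smooth, and if $E=L_p(\mu)$ with $1<p<\infty$.*

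*Proof.* Sufficiency is Theorem 3.4. For necessity, write $\Gamma_n=\Gamma_n'+\Gamma_n''$, where the two parts come from the terms $r_n\varepsilon_n$ and $r_n\rho_E(\delta_n)$ in (3.5).

First take $C_i=C_i^n=E$, $T_i=I$, $T_i^ny=y+\varepsilon_nv$ and $u=z_0=0$. Then $s=0$ and $z_n=N\Gamma_n'v$. Thus $\Gamma_n'\to0$.

Now take the data of Lemma 3.6. Since $a_n\to0$, there is $m$ such that $a_{n+1}<1$ for $n\ge m$. By (3.7), (3.8) and (2.1), with $c'=c/(16L)$,
$$a_{n+1}\ge(1-t_n)a_n+c'r_n\rho_E(\delta_n)\qquad(n\ge m).$$
It follows that
$$\Gamma_n''\le\frac{a_n}{c'}+\Gamma_m''\prod_{k=m}^{n-1}(1-t_k)\longrightarrow0.$$

It remains to verify (3.8) in the stated cases. Let $E$ be 2-uniformly smooth. On a plane in $E$, choose a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality at some unit vector $v$. If $y$ is orthogonal to $v$ for $|\cdot|$ and $\|y\|=1$, then $\|v\pm\tau y\|\ge(1+\tau^2|y|^2)^{1/2}$. This gives (3.8), and it covers $L_p$ for $p\ge2$.

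For $1<p<2$ we have $\rho_{L_p}(\tau)\le\tau^p/p$ [15]. Disjointly supported unit vectors $v,y$ satisfy $\|v\pm\tau y\|=(1+\tau^p)^{1/p}$, which again gives (3.8). □

**Remark 3.8.** Consider feasibility problems in $L_p$ with $N\ge2$, and put $q=\min\{p,2\}$. Let
$$t_n=(n+1)^{-\alpha},\qquad r_n=(n+1)^{\beta},\qquad\delta_n=(n+1)^{-\nu},$$
where $0<\alpha\le1$ and $\beta,\nu>0$. By Theorem 3.7 and its proof, the algorithm converges for all such data exactly when $\nu>(\alpha+\beta)/q$. Condition (1.2) asks for $\nu>2(1+\beta)/(q-1)$.

For a single set, condition (iii) is not necessary. If $N=1$, $T_1=T_1^n=I$ and $t_n=1$, then $z_{n+1}=(u+r_nQ_{C_1^n}u)/(1+r_n)$. This converges to $s$ whenever $\delta_n\to0$.

We do not know the exact criterion for convergence on all data when (3.8) fails. The modulus $\rho_E$ still governs *uniform* stability, however. If $u=z_0\in S$, the exact algorithm stays at $u$. Let $W_n$ be the supremum of $\|z_n-u\|$ over all admissible feasibility data with $u=z_0\in S$.

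**Theorem 3.9.** *Let $E$ be strictly convex and uniformly smooth, let $N\ge2$, and assume* (i) *and* (ii). *Suppose that $\{\delta_n\}$ is nonincreasing and that $\lambda_n=r_n/t_n$ satisfies $\lambda_n\le(1+Kt_n)\lambda_{n-1}$ for some $K\geq 0$ and all $n\ge1$. Then*
$$W_n\to0\quad\Longleftrightarrow\quad\frac{r_n\,\rho_E(\delta_n)}{t_n}\to0.$$

The hypotheses on the parameters hold for the sequences of Remark 3.8.

*Proof.* Take $\varepsilon_n=0$. If $\lambda_n\rho_E(\delta_n)\to0$, then $\Gamma_n\to0$. Lemma 3.3(a), applied with (3.6), gives $W_n\le\eta+8NL\Gamma_n/\eta$ for every $\eta\in(0,1]$. Hence $W_n\to0$.

Conversely, suppose $W_n\to0$, and choose $m$ with $W_k<1$ for $k>m$. Put
$$\Lambda_m=r_m,\qquad\Lambda_k=(1-t_k)\Lambda_{k-1}+r_k\quad(k>m).$$
We claim that $\Lambda_k\ge c\lambda_k$, where $c=\min\{t_m,1/(K+1)\}$. This holds for $k=m$, and the induction step is
$$\Lambda_k\ge\Big(c\,\frac{1-t_k}{1+Kt_k}+t_k\Big)\lambda_k\ge\big(c-c(K+1)t_k+t_k\big)\lambda_k\ge c\lambda_k.$$

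Fix $n\ge m$, and choose a unit vector $v$ with $\rho_E(v,\delta_n/4)\ge\frac12\rho_E(\delta_n/4)$. By monotonicity and (2.1),
$$\rho_E(v,\delta_k/4)\ge\frac{\rho_E(\delta_n)}{32L}\qquad(k\le n).$$
The sequence (3.7) for this $v$ satisfies $a_k\le W_k<1$ for $k>m$. So the minimum in (3.7) equals its second term from step $m$ onward, and
$$W_{n+1}\ge a_{n+1}\ge\frac{\Lambda_n\,\rho_E(\delta_n)}{32L}\ge\frac{c\,\lambda_n\rho_E(\delta_n)}{32L}.$$
Therefore $\lambda_n\rho_E(\delta_n)\to0$. □

In a Hilbert space, every nonempty closed convex set is a sunny nonexpansive retract, and $Q_C$ is the metric projection. There the worst limiting error can be computed exactly.

**Theorem 3.10.** *Let $E$ be a Hilbert space of dimension at least three and let $N\ge2$. Assume* (i), (ii), *$\delta_n>0$ and $Nr_n\ge1$. Let $\zeta_0=0$, and let $\zeta_{n+1}$ be the positive solution of*
$$\zeta_{n+1}=(1-t_n)\zeta_n+\frac{Nr_n\delta_n^2}{4\zeta_{n+1}}. \tag{3.9}$$
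*Then $\limsup\|z_n-s\|\le\limsup\zeta_n$ for all admissible feasibility data. For some such data, $\|z_n-s\|=\zeta_n$ for every $n$. If $r_n\delta_n^2/t_n\to\sigma<\infty$, then $\zeta_n\to\frac12\sqrt{N\sigma}$.*

*Proof.* Let $Q=Q_{C_i^n}$, let $d=\|y-Qy\|$, and choose $q\in C_i^n$ with $\|q-s\|\le\delta_n$. By (2.3),
$$\langle y-Qy,y-s\rangle\ge d^2+\langle y-Qy,q-s\rangle\ge d^2-\delta_nd\ge-\delta_n^2/4.$$
Thus (3.3) holds with $\theta_n(a)=Nr_n\delta_n^2/(4a)$, and Lemma 3.3(b) gives the upper bound.

For equality, choose a unit vector $v$ and unit vectors $\omega_1,\dots,\omega_N\perp v$ with sum zero. Take $u=z_0=0$ and $C_i=C=\{av:a\ge0\}$, so that $s=0$. Fix $n$ and put $b=\delta_n/(2\zeta_{n+1})$. By (3.9), $\zeta_{n+1}^2\ge Nr_n\delta_n^2/4$, so $b\le1$. Define
$$\nu_i=bv+\sqrt{1-b^2}\,\omega_i,\qquad C_i^n=\{y:\ \langle y,\nu_i\rangle\ge\delta_n,\ \operatorname{dist}(y,C)\le\delta_n\}.$$
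Since $C+\delta_n\nu_i\subset C_i^n$, we have $\mathcal H(C_i^n,C)\le\delta_n$.

Let $z=\zeta_{n+1}v$. Its projection onto the half-space $\langle y,\nu_i\rangle\ge\delta_n$ is $z+\frac12\delta_n\nu_i$. This point lies in $C_i^n$, so it equals $Q_{C_i^n}z$. Consequently
$$\sum_i(z-Q_{C_i^n}z)=-\frac{N\delta_n^2}{4\zeta_{n+1}}\,v.$$
By (3.9) and induction, $z_n=\zeta_nv$ for all $n$.

For the last assertion, let $\ell>\frac12\sqrt{N\sigma}$. For large $n$, (3.9) gives $(\zeta_{n+1}-\ell)_+\le(1-t_n)(\zeta_n-\ell)_+$. If $0<\ell<\frac12\sqrt{N\sigma}$, it similarly gives $(\ell-\zeta_{n+1})_+\le(1-t_n)(\ell-\zeta_n)_+$. Now apply (i). □

Finally, we determine the accuracy attainable at a given error level $\delta$. We use linear regularity of the family $\{C_i\}$, in the sense of [22]. Given sets $C_i'$, let $z$ solve
$$\frac1\delta\sum_{i=1}^N(z-Q_{C_i'}z)+z=u. \tag{3.10}$$
This is one step of (3.2) with $t_n=1$ and $r_n=1/\delta$. The choice has $r_n\delta_n/t_n=1$. It is excluded by (1.2), and also by the first-order rules $\sum r_n\delta_n<\infty$ and $r_n\delta_n/t_n\to0$.

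**Theorem 3.11.** *Let $E$ be uniformly convex and uniformly smooth, and let $0<\delta\le\rho_E(1/4)$. Let $C_i$ and $C_i'$ be sunny nonexpansive retracts with $\mathcal H(C_i,C_i')\le\delta$ and $S=\bigcap_iC_i\ne\emptyset$. Put $s=Q_Su$. Suppose that $\|u-s\|\le1$ and that, for some $\kappa\ge1$,*
$$\operatorname{dist}(y,S)\le\kappa\max_i\operatorname{dist}(y,C_i)\qquad(\|y-s\|\le2N+1).$$
*Then the solution of (3.10) satisfies*
$$\|z-s\|\le K\,\frac{\delta}{\rho_E^{-1}(\delta)},$$
*where $K$ depends only on $N$, $\kappa$ and $\delta_E$.*

*Conversely, every rule that computes a point from $u$, $\delta$ and the sets $C_i'$ has error at least $\frac1{24}\,\delta/\rho_E^{-1}(\delta)$ on some problem that satisfies these hypotheses with $\kappa=1$.*

*Proof.* We may assume $a=\|z-s\|>0$. Put $\varphi=\varphi_{z-s}$. Equation (3.10) and Lemma 3.1 give
$$a\le\langle u-s,\varphi\rangle+\frac N\delta\,a\,\rho_E(2\delta/a). \tag{3.11}$$
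In particular, $a\le2N+1$ and $\|u-z\|\le2N+2$.

*Step 1: the distance from $z$ to $S$.* Let $p$ be the point of $S$ nearest to $z$. Put $d=\|z-p\|$ and $c=\delta_E(1/(4\kappa))>0$. We claim that
$$d\le K_1\delta,\qquad K_1=\max\{2\kappa,\ 2(N+1)/c\}.$$
Suppose $d\ge2\kappa\delta$. For every $i$, Lemma 3.1 gives $\|Q_{C_i'}z-p\|\le d+2\delta\le2d$. Hence
$$\langle z-Q_{C_i'}z,\varphi_{z-p}\rangle\ge-2\delta.$$
By regularity, some index $k$ satisfies $\|z-Q_{C_k'}z\|\ge d/\kappa-\delta\ge d/(2\kappa)$. Uniform convexity then gives
$$\big\|\tfrac12(z+Q_{C_k'}z)-p\big\|\le(1-c)(d+2\delta),$$
and so
$$\langle z-Q_{C_k'}z,\varphi_{z-p}\rangle\ge2cd-4\delta.$$
Summing over the indices and using (3.10), we get
$$2cd-(2N+2)\delta\le\delta\|u-z\|\le(2N+2)\delta.$$
This proves the claim.

*Step 2: the distance from $z$ to $s$.* Put $\mu=K_1\delta$. By (2.3), $\langle u-s,J(p-s)\rangle\le0$, and hence $\|p-s\|\le\|p-s-\mu(u-s)\|$. Apply (2.2) with $w=z-s$ and $e=p-z-\mu(u-s)$. Since $\|e\|\le2\mu$,
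$$\|p-s\|\le\langle p-s,\varphi\rangle-\mu\langle u-s,\varphi\rangle+2a\rho_E(2\mu/a).$$
It follows that $\langle u-s,\varphi\rangle\le2a\rho_E(2\mu/a)/\mu$. Substitute this in (3.11) and use (2.1). With $K=8LK_1+4LN$, we obtain
$$\delta\le K\rho_E(\delta/a)\le\rho_E(K\delta/a),$$
where the last inequality uses convexity. Thus $a\le K\delta/\rho_E^{-1}(\delta)$.

*Step 3: the lower bound.* Put $\tau=\rho_E^{-1}(\delta)\le1/4$ and $\ell=\delta/\tau$. Choose unit vectors $v,y$ with $\|v+\tau y\|+\|v-\tau y\|-2\ge\delta$. In the notation of Lemma 3.2, let
$$D_\pm=\{\lambda w_\pm:|\lambda|\le\ell/6\},\qquad u=-\frac{e_-}{6\tau}=\frac{e_++gv}{6\tau}.$$
Then $\mathcal H(D_+,D_-)\le\delta$ and $\|u-Q_{D_\pm}u\|\le2\|u\|\le1$. Moreover,
$$\langle u,\varphi_-\rangle=0,\qquad\langle u,\varphi_+\rangle=\frac{g\langle v,\varphi_+\rangle}{6\tau}\ge\frac{\ell}{12}.$$
By (2.4) and $\|w_+\|\ge3/4$, we have $Q_{D_-}u=0$ and $\|Q_{D_+}u\|\ge\ell/12$.

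The data $C_1'=\dots=C_N'=D_-$ are compatible both with the problem in which every $C_i$ is $D_+$ and with the one in which every $C_i$ is $D_-$. Any output is at distance at least $\ell/24$ from one of the two solutions. □

**Remark 3.12.** In $L_p$, the optimal order is $\delta^{1/2}$ for $p\ge2$ and $\delta^{1-1/p}$ for $1<p\le2$.

For $N=1$, equation (3.10) gives $Q_{C_1'}z=Q_{C_1'}u$ and $\|z-Q_{C_1'}z\|\le4\delta$. Under the hypotheses of Theorem 3.11 we therefore have
$$\|Q_{C_1'}u-Q_{C_1}u\|\le(K+1)\,\frac{\delta}{\rho_E^{-1}(\delta)}.$$
Step 3 shows that this order is sharp in every uniformly convex and uniformly smooth space. In $L_p$ with $p<2$, it improves the exponent $(p-1)/2$ of [5, Lemma 2.11] to $(p-1)/p$.
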